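\documentclass[envcountsame,envcountsect]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}
\usepackage{geometry}

\newcommand{\str}[1]{\mathfrak{#1}}
\newcommand{\GNFO}{\mbox{\rm GNFO}}
\newcommand{\UNFO}{\mbox{\rm UNFO}}
\newcommand{\MSO}{\mbox{\rm MSO}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\lfp}{\mathrm{lfp}}
\newcommand{\lst}{\mathrm{list}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\cyc}[1]{\langle #1\rangle}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{It is decidable whether guarded negation with monadically defined relations has the finite model property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the guarded negation fragment extended by special relations which are defined by recursion and do not occur as guards. For definitions given by existential positive formulas with monadic least fixpoints and parameters, we show that the finite model property can fail for only one reason: some conjunctive query on tuples can be forced to be acyclic while still having an infinite path. For definitions given by non-nested monadic Datalog programs with parameters, we show that this condition is decidable. The latter class contains equivalence closure, transitive closure and all unions of conjunctive two-way regular path queries. In particular, one can decide whether a Boolean query from this class is finitely controllable under all guarded negation sentences, with no bound on their arity or number of variables.
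\end{abstract}

\section{Introduction}

The unary negation fragment, \UNFO{} \cite{tCS13}, and the guarded negation fragment, \GNFO{} \cite{BtCS15}, have the finite model property, but neither can say that a relation is transitive. The usual remedy is to add special relations and to keep them out of guards \cite{ABBV16}. Satisfiability then stays decidable for a wide range of special relations \cite{BBV16}. The fate of the finite model property is less clear. One transitive relation destroys it, since we can require that every element has a successor and that no element is related to itself. On the other hand, Danielski and Kiero\'nski \cite{DK18} proved that it survives the addition of any number of equivalence relations to \UNFO{}, and even to one-dimensional \GNFO{}. Their construction is tailored to equivalences, and they left the case of full \GNFO{} open.

In this paper we ask which special relations preserve the finite model property, and whether the answer can be computed from their definitions.

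Transitive relations and equivalences are closures of ordinary relations. These closures are definable by \emph{positive formulas}, by which we mean existential positive formulas with monadic least fixpoints whose bodies may have extra free variables, called parameters. For a finite set $\Theta$ of positive formulas, $\GNFO[\Theta]$ is \GNFO{} with the members of $\Theta$ as additional atoms, not allowed as guards. An important subclass is formed by the \emph{monadically defined} formulas \cite{RK13,BKR15}, given by a single monadic Datalog program with parameters. It contains both closures above, monadic Datalog, and unions of conjunctive two-way regular path queries.

Our question has a counterpart in database theory. A Boolean query $Q$ is \emph{finitely controllable} if every \GNFO{} sentence which entails $Q$ over finite structures entails it over all structures. Unions of conjunctive queries have this property \cite{Ros11,BGO14,BtCS15}. The query ``there is a directed cycle'' does not.

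The last example has an obvious generalization. Call a structure \emph{$Q$-free} if it does not satisfy $Q$. A conjunctive query $\gamma(\bar x,\bar y)$ with $|\bar x|=|\bar y|$ defines a directed graph on tuples. We say that $\gamma$ is an \emph{order for $Q$} if some $Q$-free structure contains an infinite $\gamma$-path, but no $Q$-free structure contains a $\gamma$-cycle. Then, for a fresh symbol $G$, the sentence
\begin{equation}\label{eq:axiom}
\exists\bar x\, G(\bar x)\ \wedge\ \forall\bar x\,\bigl(G(\bar x)\to\exists\bar y\,(\gamma(\bar x,\bar y)\wedge G(\bar y))\bigr)
\end{equation}
has a $Q$-free model, but not a finite one. We prove the following.
\begin{itemize}
\item Orders are the only obstacle. A positive sentence is finitely controllable iff it has no order (Theorem~\ref{t:query}). The logic $\GNFO[\Theta]$ has the finite model property iff none of the sentences $\exists\bar x\,(M(\bar x)\wedge\theta(\bar x))$, for $\theta\in\Theta$ and fresh $M$, has an order (Theorem~\ref{t:logic}).
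\item For monadically defined formulas both properties are decidable (Theorem~\ref{t:decide}).
\end{itemize}
Thus the branching, disjunction and negation available in \GNFO{} never spoil finite controllability unless a single linear rule, as in (\ref{eq:axiom}), already does. For equivalence relations the criterion is checked in a few lines, which yields the finite model property also in the case left open in \cite{DK18}. Unlike \cite{DK18}, we give no bounds on the size of models.

The first result is proved by collapsing a tree-like model one variable at a time inside an existentially closed structure. The difficulty in the second is that we know no bound on the length of the tuples in an order. We therefore regard the query $\gamma$ itself as an unknown finite structure, and express that it is an order by an instance of a finite satisfiability problem. We solve this problem using the Graham--Rothschild theorem.

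\medskip\noindent
{\bf Related work.}
Figueira, Figueira and Pin Baque \cite{FFP20} determined the graph shapes for which \emph{all} conjunctive regular path queries of that shape are finitely controllable. We classify individual queries, from a larger language. Gogacz and Marcinkowski \cite{GM13} considered the idea that failures of finite controllability always come from definable orderings, and refuted it for arbitrary existential rules. Our criterion shows that a form of this idea is correct in the present setting. It is a positive analogue of the absence of Shelah's strict order property. For bounded treewidth, it also extends the restricted homomorphism dualities of \cite{NO08} to recursive queries.

Several ingredients have earlier sources. Existentially closed structures in positive logic are studied in \cite{BP07}, and the finiteness of their number of types is essentially the $\omega$-categoricity theorem of Bodirsky, Kn\"auer and Rudolph \cite{BKR21}. The even splitting of tokens in Lemma~\ref{l:collapse} follows the analysis of population games by Bertrand et al.~\cite{BDGGG19}. Using a Ramsey theorem to make a function canonical is a standard method in constraint satisfaction \cite{BP11}. The passage from periods to $\omega$-regular languages follows \cite{CNP93}.

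Deciding finite satisfiability by a condition on regular trees goes back to Boja\'nczyk \cite{Boj02,BB12}. Finite reasoning with recursion has also been studied for \UNFO{} with transitivity \cite{DK19}, for regular path queries over $\mathcal{ALC}$ \cite{GGIM22}, and for a fragment of PDL with loops \cite{BS26}. These results do not cover the problem we need, so we include a proof.

\medskip\noindent
{\bf Organization of the paper.}
Section~\ref{s:prel} fixes the terminology and collects basic facts. Section~\ref{s:criterion} proves the criterion. Section~\ref{s:finsat} solves the auxiliary finite satisfiability problem, and Section~\ref{s:decide} uses it to decide the criterion. Section~\ref{s:concl} lists open questions.

\section{Preliminaries}\label{s:prel}

\subsection{Logics and structures}

Signatures are finite and relational. Constants appear only in an auxiliary role in Sections~\ref{s:finsat} and~\ref{s:decide}. Structures are non-empty and are denoted by Gothic letters, and their domains by Roman letters. A \emph{fact} is an atom $R(\bar a)$ true in a structure. The \emph{image} of a homomorphism consists of the images of the elements and of the facts. A conjunctive query (CQ) may contain equalities, and free variables which occur in no atom.

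\emph{Positive formulas} are given by the grammar
\[
\psi ::= \bot\mid R(\bar x)\mid x=y\mid Y(x)\mid\psi\wedge\psi\mid\psi\vee\psi\mid\exists x\,\psi\mid[\lfp_{Y,y}\,\psi](x),
\]
where $Y$ is a set variable and the body of a fixpoint may have arbitrary free variables. Simultaneous fixpoints can be expressed by nesting. Positive formulas are preserved by homomorphisms and are expressible in monadic second-order logic, \MSO{}. By unfolding fixpoints, each of them is equivalent to a possibly infinite disjunction of CQs, with the free set variables treated as unary symbols.

A formula is \emph{monadically defined} if it has the form $\exists\bar z\,\Pi(\bar x,\bar z)$. Here $\Pi$ is a Datalog program whose intensional symbols are unary, except for a nullary $\goal$, and whose rules may use $\bar x,\bar z$ as constants. It holds if $\goal$ is derived. Such formulas translate effectively into positive ones.

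For a finite set $\Theta$ of positive formulas without free set variables, $\GNFO[\Theta]$ is given by
\[
\phi ::= R(\bar x)\mid x=y\mid\theta(\bar x)\mid\phi\wedge\phi\mid\phi\vee\phi\mid\exists x\,\phi\mid\alpha\wedge\neg\phi .
\]
Here $\theta\in\Theta$, the symbol $R$ is arbitrary, and the \emph{guard} $\alpha$ is a relational atom or an equality containing all free variables of $\phi$. For empty $\Theta$ this is \GNFO{}. We put $Q_\theta=\exists\bar x\,(M(\bar x)\wedge\theta(\bar x))$ with a fresh symbol $M$. If $\theta$ is a sentence then $Q_\theta=\theta$.

We use the \emph{composition theorem} \cite{Mak04} in the following form. Suppose that two structures with finitely many named elements are glued by identifying some of these elements. Then the \MSO{} theory of quantifier rank $r$ of the result depends only on the rank $r$ theories of the two parts. For a fixed signature and set of names there are finitely many such theories.

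\subsection{Normal form and unravelings}\label{s:nf}

A \emph{rule} is a sentence $\forall\bar x\,(\alpha(\bar x)\to\beta(\bar x))$ in which the \emph{head} $\beta$ is positive, and $\alpha$ is either $x=x$ or a relational atom with pairwise distinct variables. A \emph{rule system} $\Sigma$ consists of finitely many rules and one positive \emph{initial sentence}. Every homomorphic image of a model of $\Sigma$ is a model of $\Sigma$, since each of its elements and facts has a preimage.

\begin{lemma}\label{l:nf}
For every $\GNFO[\Theta]$ sentence $\phi$ there are a rule system $\Sigma$ and a sentence $Q$, built from atoms and members of $\Theta$ using $\wedge,\vee,\exists$, such that the models of $\phi$ are exactly the reducts of the $Q$-free models of $\Sigma$.
\end{lemma}
\begin{proof}
Using additional variables and equalities, we may assume that every guard is $x=x$ or a relational atom with distinct variables. For each subformula $\chi=\alpha(\bar x)\wedge\neg\psi$ take a fresh symbol $P_\chi$. Let $\psi^+$ be $\psi$ with its maximal subformulas of this form replaced by the corresponding atoms. The initial sentence is $\phi^+$. The rules are $P_\chi(\bar x)\to\alpha(\bar x)$ and $\alpha(\bar x)\to P_\chi(\bar x)\vee\psi^+$. The sentence $Q$ is the disjunction of all $\exists\bar x\,(P_\chi(\bar x)\wedge\psi^+)$. By induction on $\chi$, the rules together with $\neg Q$ say precisely that each $P_\chi$ is equivalent to $\chi$. \qed
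\end{proof}

Let $\str A\models\Sigma$. A \emph{trigger} is an element or a fact. Suppose that the triggers of $\str A$ are divided into finitely many \emph{kinds}, each consisting either of elements, or of facts with the same symbol and the same equalities between entries. For each kind choose a representative and a \emph{witness structure}: a finite substructure containing the representative, in which it satisfies the heads of all rules applying to it.

Start with a copy of a finite substructure satisfying the initial sentence. For every trigger in every copy created so far, attach a fresh copy of the witness structure for the kind of its original, identifying the representative with this trigger. We call the limit an \emph{unraveling} of $\str A$. It is a model of $\Sigma$, and the copies form a tree decomposition of bounded width.

\subsection{Periodic structures and links}

A \emph{periodic structure} is a structure $\str L$ with an automorphism $\pi$ which has finitely many orbits on elements and on facts. For $n\ge1$ let $\str L_n$ be the image of $\str L$ obtained by identifying every $a$ with $\pi^n(a)$. We use the same names for elements and their images. If $n$ divides $n'$ then $\str L_{n'}$ maps onto $\str L_n$.

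A positive formula $\theta(\bar x)$ is \emph{separable} if, for every periodic $\str L$ and every $\bar a$ with $\str L\not\models\theta(\bar a)$, there is $n$ with $\str L_n\not\models\theta(\bar a)$. In checking this condition we may replace $\pi$ by a power.

A \emph{link} is a finite structure whose domain is divided into a \emph{static part} $S$, a left and a right \emph{interface}, which are two copies of a set $I$, and a \emph{middle part}. Links with the same $S$ and $I$ can be concatenated. In $\Gamma\Gamma'$ the static part is shared, and the right interface of $\Gamma$ is identified with the left interface of $\Gamma'$ and joins the middle part. The \emph{cycle} $\cyc\Gamma$ is obtained by identifying the two interfaces of $\Gamma$. The \emph{line} $\Gamma^{\mathbb Z}$ is the two-way infinite concatenation. With the shift as $\pi$ it is periodic, and its $n$-th quotient is $\cyc{\Gamma^n}$.

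Conversely, after replacing $\pi$ by a power, every periodic structure is a line. First make all finite orbits singletons; they form the static part. Choose one element in each infinite orbit, and call the $\pi^i$-image of this set layer $i$. The layers met by a fact are at bounded distance from each other. Taking a further power and merging layers, we ensure that each fact meets at most two consecutive layers. The layers then serve as interfaces.

\begin{lemma}\label{l:order}
A positive sentence $Q$ has an order iff it is not separable. Equivalently, there is a link $\Gamma$ such that $\Gamma^{\mathbb Z}$ is $Q$-free and $\cyc{\Gamma^n}\models Q$ for all $n\geq 1$.
\end{lemma}
\begin{proof}
Let $\gamma$ be an order. Let $\str L$ be the canonical structure of $\bigwedge_{i\in\mathbb Z}\gamma(\bar x_i,\bar x_{i+1})$, with variables identified as the equalities require. It is periodic. It is the direct limit of the canonical structures of finite $\gamma$-paths, so it is $Q$-free. Every $\str L_n$ contains a $\gamma$-cycle and hence satisfies $Q$.

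Conversely, given $\Gamma$, let $\gamma(\bar s\bar x,\bar s'\bar y)$ say that $\bar s=\bar s'$ and that some homomorphism from $\Gamma$ maps the static part and the two interfaces to $\bar s,\bar x,\bar y$. The line contains an infinite $\gamma$-path. A $\gamma$-cycle of length $n$ yields a homomorphism from $\cyc{\Gamma^n}$. \qed
\end{proof}

\begin{lemma}\label{l:sep}
Atoms are separable, and separable formulas are closed under $\wedge$, $\vee$ and $\exists$. A positive formula $\theta$ is separable iff $Q_\theta$ has no order.
\end{lemma}
\begin{proof}
Let $\str L=\Gamma^{\mathbb Z}$. An atom false of $\bar a$ in $\str L$ remains false in $\str L_n$ for large $n$. Conjunction is immediate. For disjunction take a common multiple.

Suppose that $\chi$ is separable and that $\exists y\,\chi(\bar a,y)$ holds in all $\str L_n$. By the composition theorem there is $e\ge 1$ such that the links $\Gamma^{je}$, $j\ge1$, with their static parts and interfaces named, have the same \MSO{} theory of the rank of $\chi$. Let $\bar a$ lie in the copies of $\Gamma$ numbered $-d,\dots,d$. Take a large multiple $n$ of $e$ and a witness $b$ in $\str L_n$.

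This cycle has a factor $\Gamma^e$ which uses none of the copies $-d,\dots,d$ and does not have $b$ in its middle part. Number the remaining copies by an interval of integers containing $-d,\dots,d$. This lifts $b$ to an element $b'$ of $\str L$. Replacing the factor by $\Gamma^{je}$, we see that $\chi(\bar a,b')$ holds in $\str L_{n+(j-1)e}$ for all $j\ge1$. Every positive integer divides one of these numbers. So $\chi(\bar a,b')$ holds in all quotients, and hence in $\str L$.

It follows that if $\theta$ is separable then so is $Q_\theta$. Conversely, let $Q_\theta$ be separable and $\str L\not\models\theta(\bar a)$. Interpret $M$ as the orbit of $\bar a$. The expansion is periodic and $Q_\theta$-free, so $\theta(\bar a)$ fails in some $\str L_n$. Lemma~\ref{l:order} finishes the proof. \qed
\end{proof}

\subsection{Finite refutations}

Let $\psi(\bar x,\bar Y)$ be positive. Assign to each $x_i$ a non-empty subset $C_i$ of a structure $\str T$, and to each $Y_j$ a subset $D_j$. We say that $\psi$ is \emph{finitely refuted} under this assignment if there are a homomorphism $g$ from $\str T$ to a finite structure $\str F$, elements $\bar c$ and sets $\bar E$ such that
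\[
g(C_i)=\{c_i\},\qquad g(D_j)\subseteq E_j,\qquad \str F\not\models\psi(\bar c,\bar E).
\]
We can always replace $\str F$ by the image of $g$. In particular, a sentence $Q$ is finitely refuted iff $\str T$ has a finite $Q$-free image.

\begin{lemma}\label{l:refute}
Under any assignment the following hold.
\begin{enumerate}[(a)]
\item A conjunction is finitely refuted iff one of its conjuncts is. A disjunction is finitely refuted iff both its disjuncts are.
\item $\exists y\,\chi$ is finitely refuted iff $T$ is a finite union of non-empty sets $C$ such that $\chi$ is finitely refuted with $C$ assigned to $y$.
\item $[\lfp_{Z,y}\,\chi](x)$ is finitely refuted iff $Z(x)\vee\exists y\,(N(y)\wedge\chi)$ is finitely refuted for some values of $Z$ and of a fresh variable $N$ whose union is $T$.
\end{enumerate}
In the left-to-right directions of (b) and (c), the sets can be chosen as unions of fibres of any given refutation.
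\end{lemma}
\begin{proof}
The only non-trivial part of (a) follows by taking the product of two refutations.

For (b), from left to right take the non-empty fibres of $g$. Conversely, let $g$ be the product of the finitely many refutations, and let $\str F$ be its image. Each $a\in T$ lies in one of the sets $C$. The corresponding projection shows that $g(a)$ does not satisfy $\chi$ in $\str F$.

For (c), from left to right take the preimages of the least fixpoint in $\str F$ and of its complement. Conversely, let $g$ be surjective. Then every element outside the value of $Z$ in $\str F$ lies in the value of $N$, and so does not satisfy $\chi$. Hence the value of $Z$ contains the least fixpoint. It does not contain the value of $x$. \qed
\end{proof}

Inductions using this lemma go on the number of fixpoint operators, and then on the length of the formula.

\section{A criterion for the finite model property}\label{s:criterion}

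The goal of this section is to prove the following two theorems.

\begin{theorem}\label{t:query}
For a positive sentence $Q$ the following are equivalent.
\begin{enumerate}[(1)]
\item $Q$ is finitely controllable.
\item $Q$ has no order.
\item Every $Q$-free structure of finite treewidth has a finite $Q$-free homomorphic image.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:logic}
Let $\Theta$ be a finite set of positive formulas. Then $\GNFO[\Theta]$ has the finite model property iff no $Q_\theta$ with $\theta\in\Theta$ has an order, that is, iff all members of $\Theta$ are separable.
\end{theorem}

\subsection{Closed structures}

Fix a positive sentence $Q$ and a signature containing its symbols. For a CQ $\gamma$, let $\str A\oplus\gamma(\bar a)$ be obtained from $\str A$ by adding fresh elements for the quantified variables of $\gamma$, adding the facts of $\gamma(\bar a)$, and identifying elements as its equalities require. A $Q$-free structure $\str B$ is \emph{closed} if $\str B\models\gamma(\bar a)$ whenever $\str B\oplus\gamma(\bar a)$ is $Q$-free.

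The \emph{type} $\tp(\bar a)$ of a tuple in a closed structure is the set of CQs it satisfies. We consider together the types from all closed structures. A CQ \emph{isolates} a type if it belongs to this type and to no other.

\begin{lemma}\label{l:closed}
\begin{enumerate}[(a)]
\item Every $Q$-free structure has a homomorphism to a closed one.
\item For each length of tuples there are finitely many types, and each is isolated by a CQ.
\item Let $\bar a,\bar c$ lie in a closed structure and let $\bar a'$ lie in a closed structure $\str B'$. If $\tp(\bar a)=\tp(\bar a')$ then $\tp(\bar a,\bar c)=\tp(\bar a',\bar c')$ for some $\bar c'$ in $\str B'$.
\item Suppose that $Q$ has no order and $\tp(\bar b,\bar c)=\tp(\bar b,\bar c')$ in a closed structure $\str B$. Then $\str B$ contains tuples $\bar d_0=\bar c,\ \bar d_1=\bar c',\dots,\bar d_k=\bar c$ such that $\tp(\bar b,\bar d_i,\bar d_{i+1})=\tp(\bar b,\bar c,\bar c')$ for all $i<k$.
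\end{enumerate}
\end{lemma}
\begin{proof}
(a) Go through all pairs $(\gamma,\bar a)$, adding $\gamma(\bar a)$ whenever the result is $Q$-free and taking direct limits. Repeat this $\omega$ times. Direct limits stay $Q$-free because $Q$ is a disjunction of CQs.

(b) In a closed $\str B$, the query $\gamma(\bar a)$ holds iff $\str B\oplus\gamma(\bar a)$ is $Q$-free. By the composition theorem, $\tp(\bar a)$ is therefore determined by the \MSO{} theory of $(\str B,\bar a)$ of a fixed rank. So there are finitely many types.

If $\gamma\notin\tp(\bar a)$, then a finite part of $\str B$ suffices to make $Q$ true in $\str B\oplus\gamma(\bar a)$. This part is described by some $\delta\in\tp(\bar a)$, and no type contains both $\gamma$ and $\delta$. Hence no type is properly contained in another. To isolate a type $p$, choose a CQ in $p\setminus p'$ for every other type $p'$ and take their conjunction.

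(c) If $\delta(\bar x,\bar y)$ isolates $\tp(\bar a,\bar c)$ then $\exists\bar y\,\delta$ belongs to $\tp(\bar a')$.

(d) Let $\gamma$ isolate the type of the pair $(\bar b\bar c,\bar b\bar c')$. By (c), $\str B$ contains an infinite $\gamma$-path. As $\gamma$ is not an order, some $Q$-free structure contains a $\gamma$-cycle. By (a) we may take this structure to be closed. Using (c) over the first edge, transfer the cycle to $\str B$ so that it starts with $\bar b\bar c,\bar b\bar c'$. The type of an edge says that its two occurrences of $\bar b$ are equal, so $\bar b$ stays fixed along the cycle. \qed
\end{proof}

A set $Y\subseteq B$ is \emph{invariant over $\bar b$} if membership of $c$ in $Y$ depends only on $\tp(\bar b,c)$. We can now state the inductive lemma.

\begin{lemma}\label{l:main}
Suppose that $Q$ has no order, $\str B$ is closed, $\str T$ has finite treewidth, and $h:\str T\to\str B$ is a homomorphism. Let $\psi$ be positive, let the sets $\bar Y$ be invariant over $\bar b$, and let $\str B\not\models\psi(\bar b,\bar Y)$. Then $\psi$ is finitely refuted in $\str T$ under every assignment with $\emptyset\neq C_i\subseteq h^{-1}(b_i)$ and $D_j=h^{-1}(Y_j)$.
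\end{lemma}

Let us first derive the theorems from this lemma.

\begin{proof}[of Theorem~\ref{t:logic}]
If $\gamma$ is an order for $Q_\theta$, then the conjunction of (\ref{eq:axiom}) and $\neg Q_\theta$ is expressible in $\GNFO[\Theta]$, is satisfiable, and has no finite model.

Conversely, let all members of $\Theta$ be separable and let $\phi$ be satisfiable. Take $\Sigma$ and $Q$ from Lemma~\ref{l:nf}. By Lemmas~\ref{l:order} and~\ref{l:sep}, $Q$ has no order. Let $\str A$ be a $Q$-free model of $\Sigma$ and let $f$ be a homomorphism from $\str A$ to a closed $\str B$. Let the kind of a trigger record also the type of its $f$-image. There are finitely many kinds, so we obtain an unraveling $\str T$.

Define $h:\str T\to\str B$ one copy at a time, so that the image of each copy has the same type as the $f$-image of its original. This is possible by Lemma~\ref{l:closed}(c), since the image of a trigger has the same type as that of the representative of its kind. By Lemma~\ref{l:main}, $\str T$ has a finite $Q$-free image. It satisfies $\Sigma$, and hence $\phi$. \qed
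\end{proof}

\begin{proof}[of Theorem~\ref{t:query}]
Sentence (\ref{eq:axiom}) shows that (1) implies (2). The converse is Theorem~\ref{t:logic} for $\Theta=\{Q\}$. Lemmas~\ref{l:closed}(a) and~\ref{l:main} show that (2) implies (3). If (2) fails, take the line $\Gamma^{\mathbb Z}$ from Lemma~\ref{l:order}. A homomorphism from it to a finite structure maps two interfaces in the same way, and so induces a homomorphism from some $\cyc{\Gamma^n}$. Thus (3) fails. \qed
\end{proof}

\subsection{Collapsing sets of elements}

The main step towards Lemma~\ref{l:main} is to cover $\str T$ by finitely many sets, each of which can be collapsed to a point. Fix a rooted tree decomposition of $\str T$ of bounded width, and list the bag of each node $u$ as a tuple $\bar u$. A map $h':T\to B$ is \emph{similar} to $h$ if $\tp(\bar b,h'\bar u)=\tp(\bar b,h\bar u)$ for all $u$. Such a map is a homomorphism. It has the same preimages as $h$ of each $b_i$ and of each set invariant over $\bar b$.

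\begin{lemma}\label{l:collapse}
Under the assumptions of Lemma~\ref{l:main} there are finitely many maps $h_j$ similar to $h$, and elements $z_j\in B$, such that $T=\bigcup_jh_j^{-1}(z_j)$.
\end{lemma}
\begin{proof}
All types in this proof are taken over $\bar b$, which we omit from the notation. Put $p_u=\tp(h\bar u)$. The set of \emph{states} at $u$ is $S_u=\{\tp(h\bar u,z):z\in B\}$. For a child $v$ of $u$ let
\[
R_{uv}=\{(\tp(h\bar u,z),\tp(h\bar v,z)):z\in B\}\subseteq S_u\times S_v .
\]
Both projections of $R_{uv}$ are onto. By Lemma~\ref{l:closed}(c), $S_u$ depends only on $p_u$, and $R_{uv}$ only on $\tp(h\bar u,h\bar v)$. Let $m$ be the number of distinct types $p_u$, and let $c$ bound the sizes of the sets $S_u$.

\smallskip\noindent
\emph{Step 1: Runs.} A \emph{run} chooses $s_u\in S_u$ for each $u$, with $(s_u,s_v)\in R_{uv}$ along all edges. For every run there are $h'$ and $z$ such that $\tp(h'\bar u,z)=s_u$ and $\tp(h'\bar u,h'\bar v)=\tp(h\bar u,h\bar v)$ for all nodes and edges.

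Indeed, let $h'=h$ on the root bag and choose $z$ accordingly. Suppose that $h'\bar u$ is defined, and let $z'$ witness that $(s_u,s_v)\in R_{uv}$. By Lemma~\ref{l:closed}(c), choose $h'\bar v$ with $\tp(h'\bar u,z,h'\bar v)=\tp(h\bar u,z',h\bar v)$. Types record equalities, so the values on shared elements agree.

If $a$ lies in the bag of $u$ and $s_u=\tp(h\bar u,h(a))$, then $h'(a)=z$. It therefore suffices to find finitely many runs which together use every state at every node.

\smallskip\noindent
\emph{Step 2: Reversibility.} Let $u_0,\dots,u_n$ be a downward path with $p_{u_0}=p_{u_n}$, and let $R$ be the composition of the relations along it. We claim that if $(s,s')\in R$ then there is an $R$-path from $s'$ to $s$.

As in Step 1, find $\bar c_0,\dots,\bar c_n$ and $z$ with $\tp(\bar c_i,\bar c_{i+1})=\tp(h\bar u_i,h\bar u_{i+1})$, $\tp(\bar c_0,z)=s$ and $\tp(\bar c_n,z)=s'$. Apply Lemma~\ref{l:closed}(d) to $\bar c_0$ and $\bar c_n$. By Lemma~\ref{l:closed}(c), each pair $\bar d_i,\bar d_{i+1}$ is joined by a sequence of the same type as $\bar c_0,\dots,\bar c_n$. Hence $(\tp(\bar d_i,z),\tp(\bar d_{i+1},z))\in R$ for every $i$. Since $\bar d_1=\bar c_n$ and $\bar d_k=\bar c_0$, the claim follows.

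\smallskip\noindent
\emph{Step 3: Leaks.} Fix a path $u_0,\dots,u_n$ from the root and a state $s\in S_{u_n}$. Let $U_i\subseteq S_{u_i}$ be the set of states from which $s$ can be reached along this path. These sets are non-empty. Say that $i<n$ is a \emph{leak} if some state in $U_i$ has a successor outside $U_{i+1}$.

There are at most $K=m2^c$ leaks. Otherwise there are leaks $i<j$ with $p_{u_i}=p_{u_j}$ and $U_i=U_j=U$. For the composition $R$ from $u_i$ to $u_j$ we have $R^{-1}(U)=U$. The leak at $i$, continued arbitrarily, gives a pair $(t,t')\in R$ with $t\in U$ and $t'\notin U$. By Step 2 there is an $R$-path from $t'$ to $t$. Thus $t'\in U$, a contradiction.

\smallskip\noindent
\emph{Step 4: Tokens.} Put $N$ tokens on each state at the root. Along every edge of the tree, distribute the tokens of each state as evenly as possible among its successors. Every token traces a run.

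In the situation of Step 3, let $N_i$ be the number of tokens on $U_i$. Then $N_0\ge N$. If $i$ is not a leak then $N_{i+1}\ge N_i$, and in any case $N_{i+1}\ge N_i/c-c$. So $s$ receives at least $N/c^K-Kc$ tokens. This is positive for large $N$, independently of the path and of $s$. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{l:main}}

We use induction on $\psi$ and Lemma~\ref{l:refute}. Conjunction and disjunction are immediate.

If $\psi$ is an atom, compose $h$ with the map identifying all elements of $\str B$ outside $\bar b$. The image is finite and the atom remains false.

Let $\psi=\exists y\,\chi$, and take $h_j,z_j$ from Lemma~\ref{l:collapse}. We have $\str B\not\models\chi(\bar b,z_j,\bar Y)$, and the sets $\bar Y$ are invariant over $\bar bz_j$. Since $h_j$ is similar to $h$, the inductive assumption applies to $h_j$ and the given assignment, extended by $y\mapsto h_j^{-1}(z_j)$, whenever this set is non-empty. These sets cover $T$, so $\psi$ is finitely refuted.

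Let $\psi=[\lfp_{Z,y}\,\chi](x)$. Interpret $Z$ as the least fixpoint in $\str B$ and $N$ as its complement. Membership in $Z$ is witnessed by a CQ with atoms from the signature and from $\bar Y$. By Lemma~\ref{l:closed}(c), such a witness transfers between elements of the same type over $\bar b$. So $Z$ and $N$ are invariant. The formula $Z(x)\vee\exists y\,(N(y)\wedge\chi)$ is false in $\str B$ and has fewer fixpoint operators. It is therefore finitely refuted, and so is $\psi$. \qed

\subsection{Examples}

Transitive closure is not separable. In $\mathbb Z$ with the successor relation there is no path from $1$ to $0$, but there is one in every quotient. Still, the sentence $\exists xy\,(P(x)\wedge E^+(x,y)\wedge P'(y))$ is separable, because paths in $\str L_1$ lift to $\str L$.

The equivalence closure $\approx$ of a relation is separable. By lifting paths, $a\approx b$ holds in $\str L_n$ iff the set $\{i:\pi^i(a)\approx b\text{ in }\str L\}$ contains a multiple of $n$. If $a\not\approx b$ in $\str L$, this set is empty or is a coset of a subgroup of $\mathbb Z$ which does not contain $0$. So it avoids $n\mathbb Z$ for some $n\geq 1$. Replacing each equivalence symbol by the closure of a fresh symbol, we obtain the following.

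\begin{corollary}
\GNFO{} with any number of equivalence relations, not used as guards, has the finite model property.
\end{corollary}

\section{Finite satisfiability of rules with a negated query}\label{s:finsat}

This section provides the algorithmic tool for Section~\ref{s:decide}.

\begin{theorem}\label{t:finsat}
Let $\Sigma$ be a rule system whose heads and initial sentence are first-order and may contain constants, and let $Q$ be a positive sentence without constants. It is decidable, given $\Sigma$ and $Q$, whether $\Sigma$ has a finite $Q$-free model.
\end{theorem}

We work with labelings of the full binary tree by finite alphabets, and regard sets of nodes as labelings. A labeling is \emph{regular} if it has finitely many distinct subtrees. We use the classical facts that \MSO{} over this tree is decidable and translates effectively to nondeterministic parity automata. We also use Rabin's \emph{basis theorem}: if an \MSO{} formula with regular parameters has a solution then it has a regular one. See \cite{Tho97}.

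\begin{lemma}\label{l:cover}
For every \MSO{} formula $\phi(X,\bar Z)$ one can compute an \MSO{} formula $\phi^\cup(Y,\bar Z)$ with the following property. For regular $Y$ and $\bar Z$, it holds iff $Y\subseteq X_1\cup\dots\cup X_N$ for some $N\ge1$ and some sets $X_j$ satisfying $\phi(X_j,\bar Z)$.
\end{lemma}

Again we first show how the lemma implies the theorem.

\begin{proof}[of Theorem~\ref{t:finsat}]
Let $\str A$ be a finite model of $\Sigma$. Unravel it, with each trigger forming its own kind and with the constants shared by all copies. The result maps homomorphically to $\str A$. Since the heads are first-order, the copies can be chosen of size at most a number $w$ computable from $\Sigma$.

Code structures with finitely branching tree decompositions with bags of size at most $w$ by labeled binary trees, in the usual way \cite{Cou89}. Let each node introduce at most one element, and identify this element with the node. The validity of a code, and the domain and relations of the coded structure $\str T$, are \MSO{}-definable.

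For each positive $\psi$ we construct an \MSO{} formula $\Phi_\psi$ which, for regular codes and regular assignments, holds iff $\psi$ is finitely refuted. If an atom is finitely refuted under an assignment to $n$ element variables, then it is refuted in a structure with at most $n+1$ elements. This is expressible in \MSO{}. For compound formulas transcribe Lemma~\ref{l:refute}, using Lemma~\ref{l:cover} for (b).

To apply the inductive assumption we need the sets in (b) and (c) to be regular. From right to left this follows from the basis theorem, once the number of sets is fixed. From left to right, being a refutation with given $\str F,\bar c,\bar E$ is an \MSO{} property of $g$. So we may take $g$ regular, and then unions of its fibres are regular.

Now test whether some valid code satisfies $\Phi_Q$ and codes a model of $\Sigma$. If so, there is a regular one. The coded structure then has a finite $Q$-free image, which satisfies $\Sigma$. Conversely, let $\str A$ be a finite $Q$-free model. Some code describes a model of $\Sigma$ with a homomorphism to $\str A$. This is an \MSO{} condition, so there is a regular such code, and it satisfies $\Phi_Q$. \qed
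\end{proof}

The remainder of the section proves Lemma~\ref{l:cover}.

\subsection{Profiles}

Take a parity automaton for $\phi$. A transition consists of a source state, a letter recording membership in $X$ and $\bar Z$, and two target states. It has the priority of its source. An infinite sequence of transitions is \emph{accepting} if the highest priority occurring infinitely often is even. A \emph{run} labels the nodes by transitions so that targets match the sources at the children and all branches are accepting.

A \emph{list} is a non-empty sequence of distinct transitions. For a finite sequence $f$ of transitions, $\lst(f)$ lists its entries in the order of their first occurrences. A \emph{profile} $\tau$ labels the nodes by lists. It is \emph{realizable} if there are runs $\rho_1,\dots,\rho_N$ with $\tau(v)=\lst(\rho_1(v),\dots,\rho_N(v))$ for all $v$.

A profile \emph{fits} $Y,\bar Z$ if all its transitions at the root have the initial source, all its transitions agree with $\bar Z$, and at each node of $Y$ some transition records membership in $X$. The cover in Lemma~\ref{l:cover} exists iff some realizable profile fits $Y,\bar Z$.

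A \emph{branch word} is a sequence $(L_0,d_0)(L_1,d_1)\dots$ of lists and directions. Every branch of a profile determines one. A \emph{trace} chooses $t_i\in L_i$ so that the $d_i$-th target of $t_i$ is the source of $t_{i+1}$. A branch word is \emph{realizable} if there is a finite sequence of accepting traces whose entries at each position $i$ have the list $L_i$. For finite words we drop acceptance.

\subsection{From branches to trees}

Write $[n]=\{1,\dots,n\}$. A surjection $[N]\to[k]$ is \emph{rigid} if the first occurrences of $1,\dots,k$ come in this order. Rigid surjections are closed under composition. We use two known theorems.
\begin{itemize}
\item \emph{Graham--Rothschild} \cite{GR71}. For all $k\le M$ there is $N$ such that, for every $2$-coloring of the rigid surjections $[N]\to[k]$, there is a rigid $\varrho:[N]\to[M]$ for which all $f\circ\varrho$ with rigid $f:[M]\to[k]$ have the same color.
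\item \emph{Rabin games} on finite graphs are determined, and if the player with the Rabin objective wins then he has a positional winning strategy \cite{Zie98}.
\end{itemize}

\begin{lemma}\label{l:ramsey}
A regular profile is realizable iff the words of all its ultimately periodic branches are realizable.
\end{lemma}
\begin{proof}
Only the right-to-left direction needs a proof. Let $V$ be the finite set of subtrees of the profile, and let $L_x$ be the list at the root of $x\in V$.

For each $N$ consider the following game, which starts at the whole profile. At $x$, Builder chooses a sequence $f$ of $N$ transitions with $\lst(f)=L_x$. Except in the first round, their sources must be the current targets. At the position $(x,f)$, Pathfinder chooses a direction, which determines the next subtree and the targets. Builder wins if she can always move and all $N$ traces are accepting.

A winning strategy for Builder realizes the profile. Pathfinder's objective is a disjunction of parity conditions, once dead ends are replaced by a sink of odd priority. It is thus a Rabin condition. Suppose that the profile is not realizable. Then for every $N$ Pathfinder has a positional winning strategy.

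Each of the finitely many maps $\kappa:V\to\{0,1\}$ determines an ultimately periodic branch. Repeating traces if necessary, choose $M$, at least the number of transitions, such that each of these branches is realized by exactly $M$ traces.

For each $x$, the sequences $f$ of length $N$ with $\lst(f)=L_x$ correspond to the rigid surjections $[N]\to[|L_x|]$. Pathfinder's strategy colors them by directions. Apply the Graham--Rothschild theorem once for each $x\in V$. For large $N$ we obtain a rigid $\varrho:[N]\to[M]$ and a map $\kappa$ such that the strategy chooses $\kappa(x)$ at $(x,f\circ\varrho)$, for all $f$ of length $M$ with $\lst(f)=L_x$.

Let Builder play the realization of the branch of $\kappa$, composed with $\varrho$. Composition with $\varrho$ does not change lists. So her moves are legal, Pathfinder follows that branch, and all traces are accepting. This is a contradiction. \qed
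\end{proof}

\subsection{Ultimately periodic branches}

\begin{lemma}\label{l:lasso}
One can compute an $\omega$-regular language $K$ such that an ultimately periodic branch word is realizable iff it belongs to $K$.
\end{lemma}
\begin{proof}
\emph{Step 1: Gluing.} Suppose that the prefix ending at position $i$ is realized by traces $\alpha_1,\alpha_2,\dots$, and the suffix starting at $i$ by $\beta_1,\beta_2,\dots$. Let $L_i=(t_1,\dots,t_k)$. Let $\alpha^t$ and $\beta^t$ be the first traces having $t$ at position $i$. Cut the two sequences into $k$ blocks, the $j$-th starting with $\alpha^{t_j}$ and $\beta^{t_j}$, respectively.

For $j=1,\dots,k$, first output $\alpha^{t_j}$ joined with $\beta^{t_j}$. Then output each remaining $\alpha$ of block $j$ joined with $\beta^{\alpha(i)}$, and then each remaining $\beta$ of block $j$ joined with $\alpha^{\beta(i)}$. On either side of $i$ we get the original sequence with repetitions of earlier traces inserted. So the whole word is realized. By induction, an infinite word is realizable iff all its factors of length two and one of its suffixes are.

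\smallskip\noindent
\emph{Step 2: Periodic words.} Let $v=(L_0,d_0)\dots(L_{n-1},d_{n-1})$. Consider the graph on the pairs $(i,t)$ with $i\in\mathbb Z_n$ and $t\in L_i$, whose edges are the possible moves of a trace. For a set $U$ of vertices, let $U^+$ consist of those $(i,t)$ for which $(i,t')\in U$ whenever $t'$ precedes $t$ in $L_i$. Let $F(U)$ be the set of vertices lying on a closed walk inside $U^+$ whose highest priority is even. The operator $F$ is monotone. We claim that $v^\omega$ is realizable iff its least fixpoint $U_\infty$ contains all vertices.

Given a realization, let $I_j$ be the set of vertices visited infinitely often by the $j$-th trace. If $(i,t)\in I_j$ and $t'$ precedes $t$ in $L_i$, then $(i,t')\in I_{j'}$ for some $j'<j$. By induction on $j$ we thus have $I_j\subseteq U_\infty^+$. As $I_j$ is the set of vertices of a closed walk with even highest priority, $I_j\subseteq U_\infty$. Every vertex belongs to some $I_j$.

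Conversely, let $U_0=\emptyset$ and $U_{k+1}=F(U_k)$, and suppose that these sets exhaust the vertices. At stage $k$, choose a suitable closed walk inside $U_k^+$ through each vertex of $U_{k+1}$. Output all its rotations starting at index $0$, each repeated forever. These are accepting traces. At every position congruent to $i$ they use all $t$ with $(i,t)\in U_{k+1}$. If one of them uses $t$, then every $t'$ preceding $t$ is used there by a trace of an earlier stage. So the lists are correct.

\smallskip\noindent
\emph{Step 3: The language.} The condition in Step 2 is expressible in \MSO{} over the finite word $v$. Hence $K_0=\{v:v^\omega\text{ is realizable}\}$ is effectively regular. Let $\eta$ be a morphism to a finite semigroup recognizing it. Let $K$ consist of the words whose factors of length two are realizable, and which have a suffix $v_1v_2\dots$ with all $\eta(v_i)$ equal to one idempotent from $\eta(K_0)$.

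If $uv^\omega$ is realizable then all powers of $v$ lie in $K_0$. One of them has an idempotent image, so $uv^\omega\in K$. If $uv^\omega\in K$, choose two cut points of the factorization which lie beyond $u$ and are congruent modulo $|v|$. The factor $v'$ between them is in $K_0$, and $(v')^\omega$ is a suffix of the word. By Step 1 the word is realizable. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{l:cover}]
Let $\phi^\cup$ say that some profile fits $Y,\bar Z$ and has all its branch words in $K$. Let $Y,\bar Z$ be regular.

If $\phi^\cup$ holds, the profile can be chosen regular. It is realizable by Lemmas~\ref{l:lasso} and~\ref{l:ramsey}.

If a cover by $N$ sets exists, the basis theorem gives $N$ regular runs witnessing one. Their profile is regular, and the words of its ultimately periodic branches are in $K$. The branches with words outside $K$ form an $\omega$-regular set with no ultimately periodic member, so there are none. \qed
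\end{proof}

\section{Deciding the finite model property}\label{s:decide}

We can now prove our main algorithmic result.

\begin{theorem}\label{t:decide}
The following problems are decidable.
\begin{enumerate}[(1)]
\item Given a monadically defined sentence $Q$, is $Q$ finitely controllable?
\item Given a finite set $\Theta$ of monadically defined formulas, does $\GNFO[\Theta]$ have the finite model property?
\end{enumerate}
\end{theorem}

If $\theta$ is monadically defined then so is $Q_\theta$. By Theorems~\ref{t:query} and~\ref{t:logic} it suffices to decide whether a monadically defined sentence has an order. Fix such a sentence $Q=\exists z_1\dots z_k\,\Pi$ over a signature $\sigma$.

By Lemma~\ref{l:order} we are looking for a link, of unknown size, whose line is $Q$-free and all of whose cycles satisfy $Q$. We first replace the truth of $Q$ in a cycle by a derivation stored in that cycle. Its correctness is a local condition, except for acyclicity. What remains are two negative conditions on infinite families of structures. We turn each of them into a negated query about the link itself.

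\subsection{Local derivations}

Introduce unary symbols $Z_1,\dots,Z_k$, called \emph{flags}. In each rule replace $z_i$ by a variable $v$, add $Z_i(v)$ to the body, and eliminate equalities by identifying variables. Then $Q$ holds iff $\Pi$ derives $\goal$ for some interpretation of the flags by singletons. The flags and the symbols of $\sigma$ are called \emph{extensional}. Let $r\ge2$ bound the number of variables in a rule.

A \emph{claim} is an equality-free CQ with at most $r$ variables over the extensional and intensional symbols. In particular, intensional atoms are claims. A \emph{step} is a Horn clause with at most $r$ variables, not counting those bound inside claims. Its head is a claim, and its body consists of claims and extensional atoms. We require that it is either logically valid, or is a rule of $\Pi$ whose whole body is read as one claim, with the variables outside the head quantified existentially. Up to renaming there are finitely many claims and steps, and they can be computed.

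Extend $\sigma$ by the flags, a binary symbol $J$, and a symbol $H_\delta(p,\bar x)$ for each claim $\delta(\bar x)$. A fact $H_\delta(p,\bar a)$ is \emph{justified} in a structure if some instance of a step has the head $\delta(\bar a)$, its extensional atoms are facts, and for each claim $\delta'(\bar a')$ in its body there is $p'$ with $J(p,p')$ and $H_{\delta'}(p',\bar a')$.

Suppose that, in a finite structure, the flags are singletons, $J$ is acyclic and all $H$-facts are justified. By induction along $J$, all claims recorded by $H$-facts are true when the intensional symbols are interpreted by $\Pi$. So if there is an $H_\goal$-fact, then $Q$ holds.

Let $\Gamma_0$ be a $\sigma$-link. Add to its interface a new isolated element $p_{\delta,\bar a}$ for every claim $\delta$ and every tuple $\bar a$ of $\Gamma_0$ of the right length. A \emph{letter} is an expansion of this enlarged link to the extended signature. There are finitely many letters, and we identify a word with the concatenation of its letters. A word $w$ of length at least three is \emph{good} if:
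\begin{enumerate}[(g1)]
\item for each flag, exactly one position of $w$ has a fact with this flag, and it has exactly one;
\item some letter of $w$ has an $H_\goal$-fact;
\item each $H$-fact of each letter is justified in the concatenation of this letter with its two cyclic neighbors;
\item $J$ is acyclic in $\cyc w$.
\end{enumerate}
These conditions are expressible in \MSO{} over $w$. So the good words form a regular language, which is closed under rotation.

\begin{lemma}\label{l:good}
If $n>r$ and $\cyc{\Gamma_0^n}\models Q$, then there is a good word of length $n$.
\end{lemma}
\begin{proof}
Choose flags for which $\Pi$ derives $\goal$. Put each flag fact into one copy of $\Gamma_0$ containing its element. Let the copies \emph{learn} claims about their own elements, one at a time, in two ways. A copy may apply an instance of a step which lies within it, using its own extensional facts and the claims it has learned. It may also import a claim learned by a neighbor, if the arguments lie in both copies.

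We show by induction that every intensional fact derived by $\Pi$ is learned by every copy containing its arguments. These copies are consecutive, so it is enough to find one of them. Consider an instance of a rule, and assign each atom of its body to a copy which has or has learned it. Since $n>r$, some interface contains no element of the instance. Cut the cycle there. The copies now form a path, in which those containing any given element of the instance are consecutive. Let copy $i$ contain the arguments of the head.

For $j<i$, take the conjunction of the atoms assigned to copies up to $j$. Quantify existentially the variables whose values do not lie in copy $j+1$. By consecutiveness, these variables occur neither in the head nor in atoms assigned to later copies. By induction on $j$, copy $j$ learns this claim by a valid step, and copy $j+1$ imports it. Proceed symmetrically from the other end. Copy $i$ then learns the body of the rule, and so its head.

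Represent a claim $\delta(\bar a)$ learned by a copy by the element $p_{\delta,\bar a}$ of its left interface, and add the corresponding $H$-fact to this copy. Add $J$-edges from that element to the elements representing the claims from which it was first learned. Every such edge lies within this copy or a neighboring one. An import is an instance of the valid step $\delta(\bar x)\to\delta(\bar x)$. The resulting word is good. \qed
\end{proof}

\subsection{Completions}

Let $\Lambda$ and $\Gamma$ be links with the same static part and interface. Their \emph{completion} $\str C(\Lambda,\Gamma)$ has one copy of the static part and one copy of the interface for every rational $i\in[0,1]$. For all $i<j$ it has a copy of $\Gamma$ leading from $i$ to $j$, with a fresh middle part. It also has a copy of $\Lambda$ leading from $1$ to $0$. It thus contains every cycle $\cyc{\Lambda\Gamma^n}$ with $n\ge1$. We write $\emptyset$ for the link without facts and middle part, so that $\cyc{\emptyset\,\Gamma^n}$ is just $\Gamma^n$.

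\begin{lemma}\label{l:power}
For every positive sentence $Q_0$ and link $\Gamma$ there is $e\geq 1$ with the following property. If $\cyc{\Lambda\Gamma^n}$ is $Q_0$-free for all $n\ge1$, then $\str C(\Lambda,\Gamma^t)$ is $Q_0$-free for all positive multiples $t$ of $e$.
\end{lemma}
\begin{proof}
Let $\gamma_n(\bar s,\bar x,\bar y)$ be the CQ describing $\Gamma^n$, with the middle part quantified. Apply Lemma~\ref{l:closed}(b) to $Q_0$. There are $a,b\ge1$ such that $\gamma_a$ and $\gamma_{a+b}$ belong to the same types, and so are equivalent in all closed structures. Composing, the same holds for $\gamma_n$ and $\gamma_{n+b}$ for all $n\ge a$. Put $e=ab$. Then $\gamma_{jt}$ is equivalent to $\gamma_t$ in closed structures, for all $j\ge1$.

A finite part of the completion involves finitely many rationals, say $n+1$, including $0$ and $1$. Map $\cyc{\Lambda\Gamma^{nt}}$ to a closed structure. Any two of the interfaces numbered $0,t,\dots,nt$, taken in increasing order, satisfy $\gamma_t$ there. Hence the finite part maps to this structure and is $Q_0$-free. \qed
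\end{proof}

By adding isolated elements we may assume that all four parts of $\Lambda$ and of $\Gamma$ are copies of one finite set $W$. The pair is then described by a structure $\str W$ on $W$. For every symbol $R$, and every way $\varepsilon$ of assigning the four parts to its arguments, $\str W$ has relations $R^\Lambda_\varepsilon$ and $R^\Gamma_\varepsilon$ listing the corresponding facts. The signature of $\str W$ does not depend on the size of the links.

\begin{lemma}\label{l:translate}
For every positive sentence $Q_0$ one can compute a positive sentence $Q_0'$ such that $\str C(\Lambda,\Gamma)\models Q_0$ iff $\str W\models Q_0'$. The same holds for $\str C(\emptyset,\Gamma)$.
\end{lemma}
\begin{proof}
The domain of $\str C(\Lambda,\Gamma)$ is $W\times P$. Here the set $P$ of \emph{places} consists of one static place, the rationals in $[0,1]$, the pairs $i<j$, and the pair $(1,0)$. Order automorphisms of $\mathbb Q\cap[0,1]$ act on $P$ and induce automorphisms of the completion. Each $P^n$ has finitely many orbits, effectively described by order types.

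We translate a subformula relative to the orbit $o$ of the places of all variables in scope. A relational atom becomes the disjunction of those atoms $R^\Lambda_\varepsilon,R^\Gamma_\varepsilon$ which are compatible with $o$. An equality is kept if the two places coincide, and becomes $\bot$ otherwise. Conjunction and disjunction are unchanged. An existential quantifier becomes a disjunction over the orbits extending $o$ by one place, followed by a quantifier over $W$.

The stages of a fixpoint for $Y$ are invariant under the automorphisms fixing the places of the variables in scope. So they are described by sets $Y_{o'}\subseteq W$, one for each orbit $o'$ extending $o$ by one place. These sets are computed by a simultaneous fixpoint of the translated bodies. An atom $Y(x)$ becomes $Y_{o'}(x)$, where $o'$ is read off from the current orbit. Correctness follows by induction on formulas and stages. For $\str C(\emptyset,\Gamma)$, replace the atoms $R^\Lambda_\varepsilon$ by $\bot$. \qed
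\end{proof}

\subsection{Certificates}

A \emph{certificate} is a pair of links $\Lambda,\Gamma$ over the extended signature, with the same $\sigma$-reduct, such that:
\begin{enumerate}[(c1)]
\item $\Lambda$ has an $H_\goal$-fact and exactly one fact for each flag, and $\Gamma$ has no flag facts;
\item in each of $\Gamma\Lambda\Gamma$, $\Lambda\Gamma\Gamma$, $\Gamma\Gamma\Lambda$ and $\Gamma\Gamma\Gamma$, all $H$-facts of the second factor are justified;
\item $J$ is acyclic in $\str C(\Lambda,\Gamma)$;
\item $\str C(\emptyset,\Gamma)$ is $Q$-free.
\end{enumerate}

\begin{lemma}\label{l:cert}
$Q$ has an order iff there is a certificate.
\end{lemma}
\begin{proof}
Let $\Lambda,\Gamma$ be a certificate. By (c4) all $\Gamma^n$ are $Q$-free, and hence so is $\Gamma^{\mathbb Z}$. Consider $\cyc{\Lambda\Gamma^n}$ for $n\ge2$. By (c1) its flags are singletons and it has an $H_\goal$-fact. By (c2) its $H$-facts are justified, and by (c3) $J$ is acyclic in it. So it satisfies $Q$. Its $\sigma$-reduct is that of $\cyc{\Gamma^{n+1}}$. The two shorter cycles are images of longer ones, so they satisfy $Q$ too. By Lemma~\ref{l:order}, $Q$ has an order.

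Conversely, take a $\sigma$-link $\Gamma_0$ from Lemma~\ref{l:order}. Let $p$ be a pumping constant for the language of good words. By Lemma~\ref{l:good} there is a good word whose length is a multiple of $p!$. By pumping and rotation we obtain words $u$ and $s$ such that $us^j$ is good for every $j\ge0$, $1\le|s|\le p$, and $|s|$ divides $|u|$. By (g1), $s$ has no flag facts. By (g2) for $j=0$, $u$ has an $H_\goal$-fact.

Apply Lemma~\ref{l:power} to the link $s$ twice: for $Q$, and for the positive sentence ``$J$ has a cycle''. Let $t\ge|u|$ be a common multiple of the two resulting numbers. Put
\[
\Gamma=s^t,\qquad\Lambda=us^{\,t-|u|/|s|}.
\]
These words have the same length, so the links have the same $\sigma$-reduct. Condition (c1) is clear. All words $\Lambda s^n$ are good. So (g3) gives (c2), and (g4) with Lemma~\ref{l:power} gives (c3). Finally, the $\sigma$-reduct of $s^n$ is $\Gamma_0^n$ with isolated elements added, which is $Q$-free. Lemma~\ref{l:power} gives (c4). \qed
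\end{proof}

\begin{proof}[of Theorem~\ref{t:decide}]
Adding isolated elements preserves (c1)--(c4). So we may search for a certificate described by a finite structure $\str W$. For $R\in\sigma$ we use the same relations for $\Lambda$ and $\Gamma$. The unique $Z_i$-fact of $\Lambda$ is described by a constant of $\str W$ and one of the four parts, and we try all $4^k$ choices of parts. What remains of (c1) is an existential positive first-order sentence, which we take as the initial sentence.

Each concatenation in (c2) consists of eight copies of $W$, and its facts are given by atoms of $\str W$. So the statement that a given $H$-fact is justified there is an existential positive first-order formula over $\str W$, with equalities and constants. Thus (c2) is a finite set of rules, whose bodies are the atoms describing the $H$-facts of $\Lambda$ and $\Gamma$.

By Lemma~\ref{l:translate}, (c3) and (c4) together say that $\str W$ does not satisfy a certain computable positive sentence. Neither condition mentions the flags, so this sentence has no constants. By Theorem~\ref{t:finsat} the existence of a certificate is decidable, and Lemma~\ref{l:cert} completes the proof. \qed
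\end{proof}

\section{Conclusion}\label{s:concl}

For \GNFO{} with special relations defined by positive formulas and kept out of guards, the finite model property is equivalent to the absence of orders. For monadically defined relations it is decidable, and so is finite controllability of monadically defined Boolean queries.

Three questions remain. We do not know whether the criterion is decidable for nested definitions, since Lemma~\ref{l:good} relies on the parameters being chosen only once. For \UNFO{} in place of \GNFO{} the criterion is sufficient, but we have not shown it to be necessary, since (\ref{eq:axiom}) is in general not a \UNFO{} sentence. Finally, we have not determined the complexity of the problems in Theorem~\ref{t:decide}.

\end{document}
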